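# An Undecidability Theorem for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

One can say what a clustering method ought to do by listing axioms, or by supplying correctly clustered examples. We ask when the two kinds of requirement can be met together. For Kleinberg's axioms of Scale-Invariance and Consistency, the answer is an *undecidability theorem*: no algorithm can tell whether a finite table of examples is compatible with them. This holds for a fixed number of points, for any fixed number $k\ge2$ of clusters, and for Euclidean data. Moreover, there is a table that is reproduced by a function satisfying both axioms, but by no computable such function. For each of the other two pairs of Kleinberg's axioms, the question is decidable.

## 1 Introduction

Axioms for clustering describe how the answers on different data sets should be related, but they say little about the answer on any one data set. A benchmark of hand-clustered examples does the opposite. Someone who believes in both the axioms and the benchmark will want to know whether the two contradict each other.

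Kleinberg [9] proved that no clustering function satisfies *Scale-Invariance*, *Richness* and *Consistency*. He also determined what survives when Richness is dropped: a collection of partitions is the set of outputs of a scale-invariant, consistent function exactly when none of its members refines another. So if we prescribe outputs and may choose the inputs that produce them, it is enough to inspect the outputs two at a time.

Here we prescribe the inputs too. Given a finite table of distance functions, each with a desired partition, is there a scale-invariant, consistent function that reproduces it? There is again a natural test on pairs of examples, and it is correct when the desired clusters are well separated. In general, however, we show that the problem is undecidable. We also construct a table for which such functions exist but none is computable. For this table the axioms can be satisfied by a clustering *function* and by no clustering *algorithm*.

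The source of the difficulty is that a clustering function must answer on every input. The examples restrict its answers on some new inputs, those answers restrict others, and the resulting chain of deductions can follow an arbitrary computation. This persists under a standard way of avoiding Kleinberg's theorem, which is to fix the number $k$ of clusters and ask only that all partitions into $k$ clusters be attainable. Both results hold in that setting for every $k\ge4$.

**Related Approaches.** Much of the work following [9] changes the framework so that the axioms become satisfiable. One can fix the number of clusters [19], study quality measures [1], weaken Consistency [6], or output a hierarchy [4, 10]. Garg and Kalai [7] use a repository of clustered examples to choose a length scale. Their learned function is rich and consistent, but it need not be scale-invariant or reproduce the repository. Majumdar [11] gives an undecidability statement about formal proofs of optimality in clustering, which is a different question from ours. The closest result we know is Kleinberg's characterization of the possible sets of outputs.

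Asking whether finite data agree with a set of axioms is the method of revealed preference theory. There are efficient tests for utility maximization [2] and for its scale-invariant version [18]. For weakly separable utilities there is a finite test [15], and an NP-completeness result [5]. In learning theory, Ben-David et al. [3] found a problem whose learnability is independent of set theory; their argument concerns the size of the continuum, while ours concerns computation.

We borrow three ideas. The two-counter simulation is Minsky's [12]. The use of recursively inseparable sets to exclude computable solutions follows the work of Hanf [8] and Myers [14] on tilings. Lemma 2.3 adapts a familiar step from monotonicity to independence in social choice (see [13]), and extends the argument in [9].

## 2 The Undecidability Theorem

Let $S=\{0,1,\dots,n-1\}$. A *distance function* assigns a positive real number to each unordered pair of distinct points. A *clustering function* $f$ maps each distance function to a partition of $S$. A partition *joins* a pair if it puts both points in one cluster. We call $d'$ a $\Gamma$-*transformation* of $d$ if $d'\le d$ on the pairs joined by $\Gamma$ and $d'\ge d$ on all other pairs. The three properties of [9] are as follows.

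> SCALE-INVARIANCE. $f(\alpha d)=f(d)$ for all $d$ and all $\alpha>0$.
>
> RICHNESS. Every partition of $S$ is a value of $f$.
>
> CONSISTENCY. $f(d')=f(d)$ whenever $d'$ is an $f(d)$-transformation of $d$.

We call $f$ *admissible* if it satisfies Scale-Invariance and Consistency. Following [19], it is *$k$-rich* if its values are exactly the partitions into $k$ clusters.

An *example* is a pair $(d,\Gamma)$ consisting of a distance function and a partition. A *table* is a finite nonempty set of examples with rational distances. A function *fits* a table if $f(d)=\Gamma$ for each of its examples. The table is *compatible* if some admissible function fits it.

**Theorem 2.1** *For each $k\ge2$ and each sufficiently large $n$, it is undecidable whether a table on $n$ points, all of whose partitions have $k$ clusters, is compatible. This holds even with all examples but one fixed in advance.*

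**Theorem 2.2** *For each $k\ge2$ and each sufficiently large $n$, there is a compatible table of this kind such that no admissible function fitting it is computable on rational distance functions.*

For $k\ge4$, both theorems also hold if admissible functions are required to be $k$-rich. We will derive all of this from a stronger statement in the next section. First we look at the test on pairs, and at some neighboring problems that can be solved.

Two examples $(d,\Gamma)$ and $(d',\Gamma')$ *conflict* if $\Gamma\ne\Gamma'$ and there is an $\alpha>0$ such that

- $\alpha d'\le d$ on the pairs joined by $\Gamma$ but not by $\Gamma'$, and
- $\alpha d'\ge d$ on the pairs joined by $\Gamma'$ but not by $\Gamma$.

**Lemma 2.3** *A clustering function $f$ is admissible if and only if no two examples of the form $(d,f(d))$ conflict.*

*Proof.* A violation of either property is a conflict. Conversely, suppose $f$ is admissible and two of its examples $(d,\Gamma)$, $(d',\Gamma')$ conflict. Let $d''$ equal $\min(d,\alpha d')$ on pairs joined by both partitions, $\max(d,\alpha d')$ on pairs joined by neither, and $\alpha d'$ on the rest. Then $d''$ is a $\Gamma$-transformation of $d$ and a $\Gamma'$-transformation of $\alpha d'$. Hence $\Gamma=f(d'')=\Gamma'$, a contradiction. ∎

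If one partition properly refines the other, the examples conflict whatever their distances. This recovers Kleinberg's theorem that the values of an admissible function form an *antichain* under refinement.

A table without conflicts can still be incompatible. On three points, let $\Gamma_j$ join only the $j$th pair, and assign $\Gamma_1,\Gamma_2,\Gamma_3$ to the distances $(2,1,8)$, $(8,2,1)$, $(1,8,2)$ respectively. No two of these examples conflict. But each of the five possible answers on $(1,1,1)$ conflicts with one of them.

**Theorem 2.4** *(a) For $n\ge3$, a table is fit by a function satisfying Scale-Invariance and Richness if and only if proportional distance functions in it have the same partition.*

*(b) It is decidable whether a table is fit by a function satisfying Richness and Consistency.*

*(c) Suppose that in each example, every distance within a cluster is smaller than every distance between clusters. Then the table is compatible if and only if its partitions form an antichain.*

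*Proof.* (a) There are infinitely many proportionality classes, and the table constrains only finitely many.

(b) Let $V$ consist of the distances in the table, one smaller positive number $\ell$, and one larger number $h$. We claim that a suitable $f$ exists if and only if there is a rich, consistent function $g$ on the $V$-valued distance functions that fits the table. The latter is a finite question.

Given $g$, let $f(d)=g(\varphi\circ d)$, where $\varphi:(0,\infty)\to V$ is non-decreasing and fixes $V$. Given $f$, choose for each $\Gamma$ some $d_\Gamma$ with $f(d_\Gamma)=\Gamma$. Let $\psi:V\to(0,\infty)$ be increasing, fix the distances in the table, and send $\ell$ below and $h$ above all values of all the $d_\Gamma$. Then $g(d)=f(\psi\circ d)$ is consistent and fits the table. It returns $\Gamma$ when $d$ is $\ell$ within the clusters of $\Gamma$ and $h$ between them.

(c) Necessity was noted above. For sufficiency, apply Kleinberg's sum-of-pairs function to $d^r$. That is, among the partitions in the table, minimize the sum of $d^r$ over joined pairs, breaking ties in a fixed order. This is admissible by the proof of [9, Theorem 3.2]. In an example $(d,\Gamma)$, each competing partition joins a pair that $\Gamma$ separates. For large $r$, that pair alone costs more than all the pairs joined by $\Gamma$. ∎

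## 3 Tables that Separate Sets

**Theorem 3.1** *Let $X,Y\subseteq\mathbf N$ be disjoint recursively enumerable sets, let $k\ge2$, and let $n$ be sufficiently large. There are a table $T$, a computable sequence $d_0,d_1,\dots$ of rational distance functions, and distinct partitions $\Gamma^+,\Gamma^-$ with the following properties. All the partitions involved have $k$ clusters.*

*(a) Every admissible $f$ that fits $T$ has $f(d_i)=\Gamma^+$ for $i\in X$ and $f(d_i)=\Gamma^-$ for $i\in Y$.*

*(b) Whenever $X\subseteq Z\subseteq\mathbf N\setminus Y$, some admissible $f$ fits $T$ and has $f(d_i)=\Gamma^+$ for $i\in Z$ and $f(d_i)=\Gamma^-$ for $i\notin Z$. This $f$ always returns $k$ clusters, and it is $k$-rich if $k\ge4$.*

To obtain Theorem 2.1, let $X$ be the halting set and $Y=\emptyset$. Then $T\cup\{(d_i,\Gamma^-)\}$ is compatible exactly when $i\notin X$. To obtain Theorem 2.2, take $X$ and $Y$ such that no computable set contains $X$ and is disjoint from $Y$ (see [16]), and consider $\{i:f(d_i)=\Gamma^+\}$.

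We construct $T$ in this section, prove (a) in Section 4, and prove (b) in Section 5. The idea is to store a vector in the distances from a small set of points to the point $0$. An example can say that one such set is preferred to another that overlaps it. By Lemma 2.3, this preference ignores the shared points and survives a common rescaling of the exchanged ones. An exchange of one point therefore copies an arbitrary number, and an exchange of two points tests two numbers for equality.

**Programs.** A *program* is a finite directed multigraph without loops, whose vertices are called *states*. It operates on two integer counters $c_1,c_2$, which may be negative. Each arc either adds a fixed vector in $\mathbf Z^2$ to the counters or *tests* one counter. A test changes nothing and can be passed only if that counter is zero. Write $\langle q,i\rangle$ for the configuration with state $q$ and counters $(2^i,0)$.

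**Lemma 3.2** *There is a program with distinct states* start, mid, end *such that:*

*(i) the configurations with state* mid *reachable from $\langle\mathrm{start},0\rangle$ are exactly the $\langle\mathrm{mid},i\rangle$ with $i\in X$;*

*(ii) $\langle\mathrm{end},0\rangle$ is reachable from $\langle\mathrm{mid},i\rangle$ if and only if $i\in Y$;*

*(iii) every walk from* start *to* end *visits* mid*, and no closed walk does;*

*(iv) there is no cycle of configurations, and each closed walk either tests both counters or adds a nonzero total.*

*Proof.* We begin with a nondeterministic register machine. Its registers hold natural numbers, and its instructions increment a register, decrement a positive register, or check that a register is zero. Such machines accept all recursively enumerable sets [12]. The first part of our machine guesses $i$ in register 1, verifies on a copy that $i\in X$, clears the other registers, and enters mid. The second part verifies that $i\in Y$, clears all registers, and enters end. It never returns to mid or to the first part.

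Add a clock register, incremented along with every instruction. Just before mid, and just before end, insert a state at which the clock can be decremented repeatedly, and which is left by checking that the clock is zero. These new instructions do not increment the clock. Every closed walk now changes the clock, so the machine has no cycle of configurations.

Encode the registers as the exponents of $2,3,5,\dots$ in a positive integer $N$, ignoring any further prime factors. Let $P$ be the product of the primes used. Each instruction multiplies $N$ by a fixed rational $\rho$, and whether it is enabled depends only on $N$ modulo $P$. If $r\in\{1,\dots,P\}$ is an enabling residue, then $\rho P$ and $\rho r$ are integers. For each instruction and each such $r$, connect the two states of the instruction by the following gadget:

> test $c_2$; add $(-r,0)$; add $(-P,\rho P)$ any number of times; test $c_1$; add $(1,-1)$ any number of times; test $c_2$; add $(\rho r,0)$.

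Each repetition is implemented by a cycle of two arcs, one of which adds $(0,0)$. The gadget can be traversed exactly from the counter values $(N,0)$ with $N\in\{r,r+P,r+2P,\dots\}$, and it produces $(\rho N,0)$. This gives (i)–(iii).

A closed walk that stays in one of the two-arc cycles adds a nonzero total. Any other closed walk passes through complete gadgets. It therefore tests both counters, and a cycle of configurations along it would give one for the register machine. ∎

**Counters as short vectors.** Fix a rational $\sigma>1$ and let $m=\max(3,k-1)$. Put
$$\theta_1=\log_\sigma2,\qquad \theta_2=\log_\sigma3,\qquad \beta_j=\log_\sigma\frac{\pi_j}{\pi_j-1}\quad(j=1,2),$$
where $3<\pi_1<\pi_2$ are primes large enough that $\beta_j<1/(2m^2)$. By unique factorization, these four numbers are linearly independent over $\mathbf Q$.

Let $w_j=me_j-\mathbf 1\in\mathbf R^m$ for $j=1,2$, where $e_j$ is a unit vector and $\mathbf 1$ is the all-ones vector. Let $\Lambda$ be the $\mathbf Q$-span of the four vectors $\theta_jw_j$, $\beta_jw_j$. Its elements have coordinate sum zero. Each coordinate of $u_1w_1+u_2w_2$ is $(m-1)u_1-u_2$, $(m-1)u_2-u_1$ or $-u_1-u_2$. Linear independence therefore gives:
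$$\text{an element of }\Lambda\text{ with a zero coordinate is the zero vector.}\tag{1}$$

The *code* of $c\in\mathbf Z^2$ is
$$[c]=\sum_{j=1,2}(c_j\theta_j\bmod\beta_j)\,w_j\in\Lambda,$$
with remainders taken in $[0,\beta_j)$. Write $v^i=[(2^i,0)]$.

We now modify the program so that each arc $\tau$ carries a *shift* $\lambda\in\Lambda$ and a set $J_\tau\subseteq\{1,\dots,m\}$.

- An arc testing $c_j$ gets $\lambda=0$ and $J_\tau=\{j,3\}$.
- An arc adding $\delta$ is replaced by four parallel arcs with $J_\tau=\{3\}$. Their shifts are $[\delta]-\epsilon_1\beta_1w_1-\epsilon_2\beta_2w_2$ for $\epsilon_1,\epsilon_2\in\{0,1\}$.

We also add an isolated state ref. All coordinates of codes and shifts are less than $1/(2m)$ in absolute value.

A *real configuration* is a pair $(q,v)$, where $q$ is a state and $v\in\mathbf R^m$ has sum zero. If $\tau$ leads from $q$ to $q'$ with shift $\lambda$, and $v$ is constant on $J_\tau$, there is a *move* from $(q,v)$ to $(q',v+\lambda)$. Each run of the original program gives a sequence of moves through the codes of its counter values, since one of the four shifts always performs the correct reduction modulo $\beta_1$ and $\beta_2$.

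**Teams.** Call the point $0$ the *hub*, and let $M=S\setminus\{0\}$. Take $n$ large enough that $M$ contains distinct points named $(q,j)$ and $(\tau,j)$, for all states $q$, arcs $\tau$ and *positions* $j=1,\dots,m$. Let $K_q=\{(q,1),\dots,(q,m)\}$ and $R=K_{\rm ref}$.

For each arc $\tau$ from $q$ to $q'$, form a path of $m$-sets from $K_q$ to $K_{q'}$ in three stages:

1. In a single step, replace $(q,j)$ by $(\tau,j)$ for all $j\in J_\tau$.
2. Replace the remaining $(q,j)$ by $(\tau,j)$, one at a time.
3. Replace each $(\tau,j)$ by $(q',j)$, one at a time.

The sets $K_q$ and the sets on these paths are the *teams*. Each team has one point in each position, and $R$ is disjoint from every other team. A pair $(B,C)$ of consecutive teams on a path, in that order, is a *link*. For every link $(B,C)$ and every team $G$,
$$G\cap(B\cup C)\text{ is contained in }B\text{ or in }C.\tag{2}$$
This is clear if $B$ and $C$ differ in one position. Otherwise $(B,C)$ is the first link of some $\tau$. A team meeting $C\setminus B$ then lies further along that path, and so misses $B\setminus C$.

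A team strictly inside the path of $\tau$ is *incoming* if it meets $K_{q'}$ and *outgoing* otherwise. Its *home* is $q'$ in the first case and $q$ in the second. The home of $K_q$ is $q$.

The *layout* of $v\in\mathbf R^m$ on $\tau$ assigns $v_j$ to both $(q,j)$ and $(\tau,j)$, and assigns $v_j+\lambda_j$ to $(q',j)$. For $q\ne\mathrm{ref}$, let $z(q,v)\in\mathbf R^M$ be $0$ on $R$, $v_j$ at $(q,j)$, and $-2$ elsewhere.

**The table.** We first list pairs $(x,B)$, where $x\in\mathbf R^M$ and $B$ is an $m$-subset of $M$.

- **(T1)** For each $m$-set $B$, take $x=0$ on $B$. Elsewhere take $x=-1$ if $B$ is a team, and $x=-5m$ if it is not.
- **(T2)** For each $m$-set $D$ that is not a team, choose a team $B$ maximizing $|B\cap D|$. Take $x=3m$ on $B\cap D$, $x=-2$ on $B\setminus D$, $x=1$ on $D\setminus B$, and $x=-3m$ elsewhere.
- **(T3)** For each link $(B,C)$ of an arc $\tau$, let $x$ agree on $B\cup C$ with the layout of the zero vector on $\tau$, and take $x=-2$ elsewhere.
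- **(T4)** Include $(z(\mathrm{start},v^0),R)$ and $(z(\mathrm{end},v^0),K_{\rm end})$.

For each $m$-set $B$, fix a partition $\Gamma_B$ that has $S\setminus B$ as one cluster and divides $B$ into $k-1$ clusters. When $k\ge4$, these $k-1$ clusters are singletons.

Each listed pair $(x,B)$ contributes to $T$ the example $(d,\Gamma_B)$ in which, for distinct $p,p'\in M$,
$$d(0,p)=\sigma^{x_p},\qquad d(p,p')=\begin{cases}\sigma^{16m}&\text{if }\Gamma_B\text{ joins }p,p',\\ \sigma^{4m}&\text{otherwise.}\end{cases}$$
The distances away from the hub are deliberately unfavorable to $\Gamma_B$, so that we can disregard them when using the example.

A *probe* is a vector $z\in[-2,1]^M$. Its distance function $d_z$ has $d_z(0,p)=\sigma^{z_p}$ and all other distances equal to $\sigma^{10m}$. Finally, set
$$d_i=d_{z(\mathrm{mid},v^i)},\qquad\Gamma^+=\Gamma_R,\qquad\Gamma^-=\Gamma_{K_{\rm mid}}.$$
Every exponent in $T$ and in $d_i$ is an integer combination of $1$, the $\theta_j$ and the $\beta_j$. Thus all these distances are rational. The remainders defining $v^i$ can be found by comparing rational numbers, so $d_i$ is computable from $i$.

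## 4 What the Table Forces

We prove Theorem 3.1(a). Let $f$ be any admissible function fitting $T$. We assume nothing about the number of clusters it returns.

**Lemma 4.1** *Let $z$ be a probe, and let $G$ be the set of points outside the hub's cluster in $f(d_z)$. Suppose that a listed pair $(x,B)$ and a number $t$ with $|t|\le6m$ satisfy*
$$z+t\ge x\ \text{ on }B\setminus G,\qquad z+t\le x\ \text{ on }G\setminus B.$$
*Then $f(d_z)=\Gamma_B$.*

*Proof.* Otherwise the example made from $(x,B)$ conflicts with $(d_z,f(d_z))$, with $\alpha=\sigma^t$. For pairs containing the hub, the required inequalities are the hypotheses. For all other pairs they follow from $4m\le10m+t\le16m$. ∎

**Lemma 4.2** *For each probe $z$ there is a team $g(z)$ with $f(d_z)=\Gamma_{g(z)}$. If $B$ is a team such that $z\ge-1$ on $B$ and $z=-2$ on $g(z)\setminus B$, then $g(z)=B$.*

*Proof.* Let $G$ be as in Lemma 4.1, and choose an $m$-set $B$ with $G\subseteq B$ or $B\subseteq G$. Apply that lemma to (T1), with $t=2$ in the first case and $t=-5m-1$ in the second. It shows that $G$ is an $m$-set and $f(d_z)=\Gamma_G$.

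If $G$ were not a team, then (T2) for $D=G$, with $t=0$, would show that $G$ equals a team. So $G$ is a team. The last assertion follows from (T1) with $t=1$. ∎

In particular, if $v$ is a code, then $g(z(q,v))$ is either $R$ or $K_q$. The first alternative is passed along by moves.

**Lemma 4.3** *Suppose there is a move from $(q,v)$ to $(q',v')$, where $v$ and $v'$ are codes. If $g(z(q,v))=R$, then $g(z(q',v'))=R$.*

*Proof.* Let $\tau$ be the arc used. For a set $A$ of points on its path, let $z^A$ be the probe that is $0$ on $R$, agrees with the layout of $v$ on $A$, and is $-2$ elsewhere. Then $z^{K_q}=z(q,v)$ and $z^{K_{q'}}=z(q',v')$. So it suffices to show, for each link $(B,C)$ of $\tau$, that $g(z^B)=R$ implies $g(z^C)=R$.

Let $G=g(z^{B\cup C})$. If $G\ne R$, then $G$ is disjoint from $R$, and (2) and Lemma 4.2 give $G\in\{B,C\}$.

Suppose $G=B$. The probes $z^B$ and $z^{B\cup C}$ agree on $R\cup B$, and all probes have the same distances away from the hub. Hence their answers $\Gamma_R$ and $\Gamma_B$ give a conflict with $\alpha=1$, which is impossible.

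Suppose $G=C$, and let $(x,B)$ be the pair (T3) for this link. At each point of $B\cup C$ in position $j$, the difference $z^{B\cup C}-x$ equals $v_j$. The teams $B$ and $C$ differ either in one position or in the positions of $J_\tau$, on which $v$ is constant. So the difference has a single value $a$ on $B\mathbin\triangle C$. Lemma 4.1 with $t=-a$ now gives $G=B$, a contradiction.

Thus $G=R$. Passing from $z^{B\cup C}$ to $z^C$ only shrinks distances inside the hub's cluster of $\Gamma_R$. By Consistency, $g(z^C)=R$. ∎

*Proof of Theorem 3.1(a).* By (T4) and Lemma 4.1 with $t=0$, we have $g(z(\mathrm{start},v^0))=R$ and $g(z(\mathrm{end},v^0))=K_{\rm end}$.

If $i\in X$, apply Lemma 4.3 along a run from $\langle\mathrm{start},0\rangle$ to $\langle\mathrm{mid},i\rangle$. This gives $f(d_i)=\Gamma^+$.

If $i\in Y$ and $f(d_i)=\Gamma^+$, apply it along a run from $\langle\mathrm{mid},i\rangle$ to $\langle\mathrm{end},0\rangle$. This gives $g(z(\mathrm{end},v^0))=R$, a contradiction. Hence $f(d_i)=\Gamma^-$. ∎

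## 5 Functions that Fit the Table

We now prove Theorem 3.1(b). This requires a function defined on all inputs, most of which encode no configuration of the program. Fix $Z$ with $X\subseteq Z\subseteq\mathbf N\setminus Y$.

**Lemma 5.1** *There is a linear order $\prec$ on the real configurations in which every move goes from an earlier element to a later one, and such that*
$$(\mathrm{end},v^0)\prec(\mathrm{ref},0)\prec(\mathrm{start},v^0),\qquad(\mathrm{ref},0)\prec(\mathrm{mid},v^i)\iff i\in Z.$$

*Proof.* Say that $v$ *represents* $c\in\mathbf Z^2$ if $(v_j-v_3)/m\in c_j\theta_j+\mathbf Z\beta_j$ for $j=1,2$. By linear independence, a vector represents at most one $c$, and if it represents $c$ and has $v_j=v_3$, then $c_j=0$. The code $[c]$ represents $c$, and each shift of an arc adding $\delta$ represents $\delta$. Thus a sequence of moves starting from a representing vector projects to a run of the program.

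Suppose there were a cycle of moves. Its shifts sum to zero, so its closed walk adds the total $(0,0)$. By Lemma 3.2(iv), the walk tests both counters. At a test of $c_j$, the quantity $(v_j-v_3)/m$ is zero, and each move changes it by an element of $\mathbf Z\theta_j+\mathbf Z\beta_j$. Hence all vectors on the cycle represent counter values. The cycle then projects to a cycle of configurations, contradicting (iv). So reachability by moves is a partial order.

Let $U$ be the set of real configurations reachable, in zero or more moves, from $(\mathrm{start},v^0)$ or from some $(\mathrm{mid},v^i)$ with $i\in Z$. By projection and Lemma 3.2(i)–(iii), $(\mathrm{mid},v^i)\in U$ exactly when $i\in Z$, and $(\mathrm{end},v^0)\notin U$. No move leaves $U$, and none involves ref. Put $U$ last, put $(\mathrm{ref},0)$ immediately before it, and put everything else first. Order each part by a linear extension of reachability. ∎

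We next define a rule $F$ that selects an $m$-subset of $M$ for each $x\in\mathbf R^M$.

The *reading* $v_B(x)\in\mathbf R^m$ of a team $B$ has as its $j$th coordinate the value of $x$ at the point of $B$ in position $j$, with one adjustment: if $B$ is incoming on $\tau$ and that point is $(\tau,j)$, we add the $j$th coordinate of the shift $\lambda$ of $\tau$. Under the layout of $v$ on $\tau$, a team on its path thus reads $v$ if its home is $q$ and $v+\lambda$ if its home is $q'$.

An outgoing team on $\tau$ contains all the points $(\tau,j)$ with $j\in J_\tau$. It is *blocked* if $x$ is not constant on these points. Other teams are never blocked.

The *score* of a team is the sum of the coordinates of its reading. This differs from $\sum_{p\in B}x_p$ by a constant of absolute value less than $1/2$. The score of any other $m$-set $B$ is $\sum_{p\in B}x_p-4m$.

We need two further orders. The first is a translation-invariant linear order on the $\mathbf Q$-vector space $\mathbf R^m/\Lambda$, such as the lexicographic order for an ordered basis. The second is a fixed order on the $m$-sets in which $B$ precedes $C$ whenever $(B,C)$ is a link whose teams have the same home. To obtain it, list the incoming teams in path order, then the sets $K_q$, then the outgoing teams in path order, and then the remaining sets.

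Let $F(x)$ be the first $m$-set under the following criteria, each of which breaks the ties left by the earlier ones.

1. Higher scores come first.
2. Teams precede other sets.
3. Teams are ordered by the classes of their readings in $\mathbf R^m/\Lambda$.
4. Blocked teams are tied with one another and precede unblocked teams. Unblocked teams are ordered by applying $\prec$ to $(\text{home},\bar v)$, where $\bar v$ is the reading with its mean subtracted from each coordinate.
5. The fixed order on $m$-sets decides.

Criterion 4 is the only one that depends on $Z$. It also threatens Consistency, since it looks at points shared by the two teams being compared. Criterion 3 and property (1) remove this threat.

**Lemma 5.2** *We have $F(x+t\mathbf 1)=F(x)$ for all $t$. If $F(x)=B$, and $x'\ge x$ on $B$ and $x'\le x$ off $B$, then $F(x')=B$.*

*Proof.* Adding $t\mathbf 1$ adds $mt$ to every score and $t\mathbf 1$ to every reading, and it does not affect which teams are blocked. So it changes no comparison.

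For the second assertion, fix an $m$-set $D\ne B$. We show that $B$ still precedes $D$ at $x'$. The score of $B$ minus that of $D$ is nonnegative at $x$. If $x'$ differs from $x$ anywhere on $B\mathbin\triangle D$, this difference becomes positive and we are done.

So assume that $x'=x$ on $B\mathbin\triangle D$. Criteria 1, 2 and 5 then compare $B$ and $D$ as before. If both sets are teams, then $v_B-v_D$ is unchanged, because a shared point has the same position in each. Criterion 3 is therefore also unaffected. It remains to examine criterion 4 for teams with $v_B-v_D\in\Lambda$. If the teams are disjoint, nothing it depends on has changed. Otherwise let $p$ be a shared point, in position $j$.

*Case 1: the homes are equal.* The two teams read $p$ with the same adjustment. By (1), $v_B=v_D$ at both $x$ and $x'$, so criterion 4 depends only on which of them are blocked. If both are outgoing on the same arc, they always have the same status and are tied. If not, and one of them is outgoing on $\tau$, then the other contains no point of $\tau$. The status of each is then determined by $x$ on $B\mathbin\triangle D$, and so is unchanged.

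*Case 2: the homes differ.* A team meets $K_q$ only if its home is $q$. Hence $p=(\tau,j)$ for some arc $\tau$, with one team $O$ outgoing on $\tau$ and the other team $I$ incoming. Let $\lambda$ be the shift of $\tau$. The vector $v_I-v_O-\lambda$ lies in $\Lambda$ and vanishes in position $j$, so it is zero by (1). If $O$ is blocked, it precedes $I$ under criterion 4. If it is not, there is a move along $\tau$ from the real configuration of $O$ to that of $I$, and again $O$ precedes $I$. This holds at both $x$ and $x'$. ∎

**Lemma 5.3** *We have $F(x)=B$ for every listed pair $(x,B)$. Also, $F(z(\mathrm{mid},v^i))$ is $R$ if $i\in Z$ and $K_{\rm mid}$ otherwise.*

*Proof.* (T1) If $B$ is a team, its score exceeds $-1/2$ and every other score is below $-1/2$. If it is not, its score is $-4m$ and every other score is below $-5m+1/2$.

(T2) For an $m$-set $G\ne B$, match the points of $G\setminus B$ with those of $B\setminus G$. We have $x\le1$ on the former and $x\ge-2$ on the latter. So each matched pair contributes at most $3$ to $\sum_Gx-\sum_Bx$. If $G$ is not a team, the penalty $4m$ makes it lose to $B$.

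If $G$ is a team, it misses a point of $B\cap D$ or has a point outside $B\cup D$. Otherwise the maximality of $|B\cap D|$ would give $G\cap D=B\cap D$, and then $G=B$. One matched pair therefore contributes at most $2-3m$, and the total is at most $2-3m+3(m-1)=-1$. The two adjustments together are less than $1$ in absolute value, so $G$ loses.

(T3) The teams $B$ and $C$ each read $0$ or $\lambda$, so both have score zero and they are tied under criteria 1–3. By (2), every other team has a point of value $-2$, and hence a negative score. Sets that are not teams also have negative scores. Neither $B$ nor $C$ is blocked. If their homes differ, criterion 4 selects $B$, because there is a move from $(q,0)$ to $(q',\lambda)$. If their homes agree, so do their readings, and criterion 5 selects $B$.

Finally, consider $z(q,v)$ with $v$ a code. The teams $R$ and $K_q$ have score zero and are tied under criteria 1–3. As in (T3), all other scores are negative. So $F$ selects $R$ if $(\mathrm{ref},0)\prec(q,v)$ and $K_q$ otherwise. Lemma 5.1 now gives (T4) and the last assertion. ∎

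*Proof of Theorem 3.1(b).* For $k\in\{2,3\}$, put $x_p=\log_\sigma d(0,p)$ and $f(d)=\Gamma_{F(x)}$. A $\Gamma_B$-transformation can only raise $x$ on $B$ and lower it off $B$. So Lemma 5.2 shows that $f$ is admissible, and Lemma 5.3 gives the required values.

For $k\ge4$, where $m=k-1$, we modify the definition to obtain $k$-richness. Put
$$x_p=\log_\sigma\min_{p'<p}d(p,p'),\qquad B=F(x).$$
Attach each $p\in M\setminus B$ to its *parent*, the nearest point of smaller index, taking the least index in case of a tie. This gives a forest with the $k$ roots $\{0\}\cup B$, and each root is the least point of its tree. Let $f(d)$ be the partition into trees. In the examples of $T$ and in the $d_i$, the nearest earlier point is always the hub. So Lemma 5.3 again gives the required values. Scale-Invariance follows from Lemma 5.2.

For Consistency, let $f(d)=\Gamma$, and let $d'$ be a $\Gamma$-transformation of $d$. If $p\in B$, all earlier points lie in other clusters, so $x_p$ does not decrease. If $p\notin B$, its parent lies in its own cluster, so $x_p$ does not increase. By Lemma 5.2, the roots are unchanged.

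Suppose that a point $p$ with old parent $a$ had a new parent $b$ in another cluster of $\Gamma$. Then
$$d'(p,b)\le d'(p,a)\le d(p,a)\le d(p,b)\le d'(p,b).$$
So $a$ and $b$ are tied under both $d$ and $d'$, and the tie rule gives both $a<b$ and $b<a$. Thus every new parent lies in the old cluster, and $f(d')$ refines $\Gamma$. Both have $k$ clusters, so they are equal.

Finally, let $\Gamma$ be any partition into $k$ clusters, and let $B$ be the set of least points of the clusters not containing $0$. Take $d=\sigma^{-5m}$ within clusters and $d=1$ between them. Then $x=0$ on $B$ and $x=-5m$ off $B$, so $F(x)=B$ by (T1) and Lemma 5.2. Every parent lies in the same cluster of $\Gamma$ as its child, and hence $f(d)=\Gamma$. ∎

## 6 Varying the Requirements

The results do not depend on unusual geometry. Section 4 uses only the examples, the probes, their rescalings, and the combinations formed in Lemma 2.3. All their distances lie between $\sigma^{-7m}$ and $\sigma^{16m}$, and the number of points required does not depend on $\sigma$. Given $\varepsilon>0$, we may therefore choose $\sigma$ so that in each of these distance functions the largest distance is at most $1+\varepsilon$ times the smallest. For small $\varepsilon$, such a function is realized by points in $\mathbf R^{n-1}$, since its Gram matrix is close to the positive definite Gram matrix of a regular simplex.

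Thus Theorems 2.1, 2.2 and 3.1 hold for clustering functions defined only on metrics, or only on Euclidean distances. The same observation shows that Theorem 2.4(c) has no room to spare. Once distances within clusters may exceed distances between clusters by a factor of $1+\varepsilon$, compatibility is undecidable.

One might ask only to recognize the incompatible tables. This can be done, and it locates the problem exactly.

**Theorem 6.1** *For each sufficiently large $n$, the incompatible tables on $n$ points form a complete recursively enumerable set.*

*Proof.* The clustering functions form a product of finite sets, which is compact, and each conflict involves only two inputs. By Lemma 2.3, a table is therefore incompatible if and only if, for some $N$, there are $N$ distance functions such that every way of adding them to the table with assigned partitions produces a conflict. For fixed $N$, this is a first-order sentence about the ordered field of real numbers, which is decidable by Tarski's theorem [17]. We can thus search over $N$. Completeness follows from the reduction of the halting set in Section 3. ∎

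So every incompatible table has a finite impossibility proof like the three-point argument in Section 2. However, no computable function of the table bounds the number of auxiliary distance functions that the proof needs. It also follows that if ZFC is consistent, some compatible table cannot be proved compatible in ZFC; otherwise, searching for proofs on both sides would decide the problem.

One can also weaken Consistency. Kleinberg's *Refinement-Consistency* asks only that $f(d')$ refine $f(d)$ when $d'$ is an $f(d)$-transformation of $d$. If $f$ must always return $k$ clusters, this is the same as Consistency, and our theorems apply unchanged. If the number of clusters is free, then every table without conflicts is fit by a function satisfying Scale-Invariance and Refinement-Consistency. Return $\Gamma$ on every multiple of a $\Gamma$-transformation of an example $(d,\Gamma)$, and return the single cluster $S$ on all other inputs. The absence of conflicts makes this well defined. In effect, the single cluster lets the function decline to answer, and this stops the chain of deductions.

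Three questions remain open. The functions of Section 5 use the names of the points, and we do not know whether the problem is undecidable for functions that must be invariant under relabeling. Their non-computable behavior lies in the breaking of exact ties between scores, and we do not know what happens if each example must be reproduced throughout a neighborhood of its distance function. Finally, our construction does not settle the $k$-rich case for $k=2$ or $k=3$.
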